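# Time-Local A-Posteriori Error Bounds for Economic Optimal Control of Heat-Convection Phenomena

Claude

*Autonomous unpublished manuscript*

**Abstract** Robin boundary control of a convection-diffusion equation is studied under bilateral control constraints and state constraints relaxed with a Lavrentiev parameter $\varepsilon$. The a-posteriori estimate of Mechelli and Volkwein bounds the error of a suboptimal control from above, and only over the whole time horizon. Here it is strengthened to a two-sided estimate which is local in time. For admissible approximations, a computable indicator and a primal-dual error containing the control error agree up to factors $1\pm\theta$ when integrated against any weight whose logarithmic derivative is bounded by $c\theta\min\{\varepsilon,1\}$. The velocity field only has to be bounded, and $c$ is independent of the horizon and of the constraints. The constant weight recovers the earlier bound. Under a uniform Slater condition, with bounded data and a bounded approximate dual variable, the squared error on an interval is controlled by the indicator within distance $L$ and a remainder of order $L^{-1}e^{-c\varepsilon L}$, uniformly in $\varepsilon\le1$. This also gives a local bound for the unregularized problem. Planar examples show that the rate $\varepsilon$ is optimal up to an arbitrarily small power of $|\log\varepsilon|$, and that $L^{-1}$ cannot be improved uniformly in $\varepsilon$ and in the interval.

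## 1 Introduction

We consider the heating problem of Mechelli and Volkwein [12]. Finitely many boundary controls $u$ have to keep the temperature in a ventilated room between two bounds, which are relaxed by an artificial control $w$ and a parameter $\varepsilon>0$. Let $\bar z=(\bar u,\bar w)$ be the optimal control and $z$ an admissible approximation, obtained for instance by proper orthogonal decomposition (POD). Building on [9, 17], Theorem 5.1 in [12] states that

$$\|z-\bar z\|_{\mathcal Z}\le\frac1\sigma\,\|\mathscr T_\varepsilon^\star\zeta\|_{\mathcal Z}\tag{1}$$

with a computable perturbation $\zeta$; the notation is recalled below. Both norms extend over the whole horizon $[0,T]$. However, the motivation in [12] is economic model predictive control, where $T$ is large and only an initial piece of the control is applied. Estimate (1) charges that piece with all residuals, however late they occur.

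Two-sided bounds have since been proved for unconstrained parabolic problems [10] and for control-constrained problems [6]. Duality gaps give exact identities for suitable error measures; see, e.g., [11, 14]. These results are global as well. The closest work on localization is due to Grüne, Schaller and Schiela. They prove exponentially weighted sensitivity estimates [7] (see also [1]) and the decay of goal-oriented error indicators [8], for problems without inequality constraints. In [8] control constraints are excluded because the required stability results were not available. In finite dimensions, decay of sensitivity is known with control bounds [18], and with general constraints under uniform linear independence of the active ones [16]. Decay rates governed by the square root of a condition number appear in [2, 5].

Our main result is Theorem 4.1. It localizes the duality gap in time in the presence of control and state constraints, with no assumption on the active sets.

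- For weights varying on a time scale of order $1/\varepsilon$, it gives upper and lower bounds for a primal-dual error, with constants as close to one as desired. Estimate (1) follows from the constant weight (Corollary 4.1).
- Under a uniform Slater condition with bounded data, it gives a bound which uses the indicator only near the interval of interest. The constant in the remainder is independent of $T$ and $\varepsilon$, so the bound extends to the unregularized problem (Corollary 4.2).
- The time scale is optimal up to an arbitrarily small power of $|\log\varepsilon|$, and the algebraic factor in the remainder is optimal if all intervals are admitted (Theorem 5.1).

For the constant weight our error identity is the classical gap identity. The new parts are its localization and the sharpness of that localization.

Section 2 recalls the control problem. Section 3 provides a-priori estimates which do not depend on the horizon. The a-posteriori analysis is carried out in Section 4, and its sharpness is shown in Section 5. Section 6 contains conclusions.

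## 2 The optimal control problem

### 2.1 The state equation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of $\Gamma_{\mathsf c}$ and $\Gamma_{\mathsf{out}}$, and $\Gamma_{\mathsf c}$ has positive surface measure. We write $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V')$. The norm of $H$ is $\|\cdot\|$. Both the inner product of $H$ and the dual pairing are denoted by $\langle\cdot,\cdot\rangle$. The state solves

$$\begin{aligned}y_t-\lambda\Delta y+v\cdot\nabla y&=f&&\text{in }Q,\\ \lambda\partial_ny+\gamma_{\mathsf c}y&=\gamma_{\mathsf c}\textstyle\sum_{i=1}^mu_ib_i&&\text{on }(0,T)\times\Gamma_{\mathsf c},\\ \lambda\partial_ny+\gamma_{\mathsf{out}}y&=\gamma_{\mathsf{out}}y_{\mathsf{out}}&&\text{on }(0,T)\times\Gamma_{\mathsf{out}},\\ y(0)&=y_\circ&&\text{in }\Omega.\end{aligned}\tag{2}$$

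**Assumption 1** *Let $\lambda,\gamma_{\mathsf c}>0$, $\gamma_{\mathsf{out}}\ge0$, $b_i\in L^\infty(\Gamma_{\mathsf c})$, $f\in L^2(Q)$, $y_{\mathsf{out}}\in L^2(0,T)$ and $y_\circ\in H$. The field $v$ is measurable with $|v|\le v_\infty$.*

The value $\gamma_{\mathsf c}=0$ is also allowed in [12], but then the control does not act on the state. We extend $v$ by zero for $t>T$ and set

$$a_0(\varphi,\psi)=\lambda\int_\Omega\nabla\varphi\cdot\nabla\psi\,\mathrm dx+\gamma_{\mathsf c}\int_{\Gamma_{\mathsf c}}\varphi\psi\,\mathrm ds+\gamma_{\mathsf{out}}\int_{\Gamma_{\mathsf{out}}}\varphi\psi\,\mathrm ds,$$

$$\langle\mathscr A(t)\varphi,\psi\rangle=a_0(\varphi,\psi)+\langle v(t)\cdot\nabla\varphi,\psi\rangle,\qquad\langle\mathscr Bu,\psi\rangle=\gamma_{\mathsf c}\sum_{i=1}^mu_i\int_{\Gamma_{\mathsf c}}b_i\psi\,\mathrm ds.$$

The form $a_0$ is coercive on $V$ by Friedrichs' inequality. Let $A$ be the associated self-adjoint operator in $H$. The operators $\mathscr A(t)$ satisfy a uniform Gårding inequality, but need not be coercive.

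By [3], the initial value problem for $q_t+\mathscr Aq=g\in L^2(0,T;V')$ is uniquely solvable in $W(0,T)$, and

$$\|q\|_{C([s,t];H)}+\|q\|_{L^2(s,t;V)}\le C\big(\|q(s)\|+\|g\|_{L^2(s,t;V')}\big)\quad\text{for }0<t-s\le1.\tag{3}$$

We write $q=\mathscr Rg$ for the solution with $q(0)=0$, and $U(t,s)$ for the evolution operator of the homogeneous equation. The weak solution to (2) is $y=\hat y+\mathscr Su$, where $\mathscr S=\mathscr R\mathscr B$ and $\hat y$ belongs to $u=0$.

Two product rules will be used. For Lipschitz functions $\phi:[0,T]\to\mathbb R$ we have

$$\phi\,\mathscr Rg=\mathscr R(\phi g+\phi'\mathscr Rg).\tag{4}$$

If $q=\mathscr Rg$ and $p\in W(0,T)$ solves $-p_t+\mathscr A^\star p+h=0$, then

$$\frac{\mathrm d}{\mathrm dt}\langle q,p\rangle=\langle g,p\rangle+\langle h,q\rangle\quad\text{a.e. in }(0,T).\tag{5}$$

### 2.2 The state-constrained optimization problem

Let $\mathcal U=L^2(0,T;\mathbb R^m)$, $\mathcal W=L^2(Q)$ and $\mathcal Z=\mathcal U\times\mathcal W$.

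**Assumption 2** *Let $\varepsilon,\sigma_1,\dots,\sigma_m,\sigma_w>0$, $\sigma_Q,\sigma_T\ge0$, $y_Q\in\mathcal W$ and $y_T\in H$. The bounds satisfy $u_{\mathsf a}\le u_{\mathsf b}$ in $\mathcal U$ and $y_{\mathsf a}\le y_{\mathsf b}$ in $\mathcal W$.*

We put $\sigma_u=\min_i\sigma_i$ and $\sigma=\min\{\sigma_u,\sigma_w\}$. For $z=(u,w)\in\mathcal Z$ we use the functions of time

$$|z|^2=|u|^2+\|w\|^2,\qquad|z|_\sigma^2=\sum_{i=1}^m\sigma_iu_i^2+\sigma_w\|w\|^2,$$

with associated inner products $(\cdot,\cdot)$ and $(\cdot,\cdot)_\sigma$. With $y=\hat y+\mathscr Su$, the problem reads

$$\min_{z\in\mathcal Z_{\mathsf{ad}}^\varepsilon}\hat J(z)=\frac12\int_0^T|z|_\sigma^2+\sigma_Q\|y-y_Q\|^2\,\mathrm dt+\frac{\sigma_T}2\|y(T)-y_T\|^2,\tag{$\mathbf P^\varepsilon$}$$

where

$$\mathcal U_{\mathsf{ad}}=\{u\in\mathcal U\mid u_{\mathsf a}\le u\le u_{\mathsf b}\},\qquad\mathcal Z_{\mathsf{ad}}^\varepsilon=\{z\in\mathcal U_{\mathsf{ad}}\times\mathcal W\mid y_{\mathsf a}\le y+\varepsilon w\le y_{\mathsf b}\}.$$

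The isomorphism $\mathscr T_\varepsilon z=(u,\mathscr Su+\varepsilon w)$ of $\mathcal Z$ maps $\mathcal Z_{\mathsf{ad}}^\varepsilon$ onto a nonempty box $\mathfrak Z_{\mathsf{ad}}$. Hence $(\mathbf P^\varepsilon)$ has a unique solution $\bar z=(\bar u,\bar w)$. Its state is denoted by $\bar y$.

### 2.3 First-order optimality conditions

For a state $y$ and $\beta\in\mathcal W$, the dual variable $p\in W(0,T)$ is defined by

$$-p_t+\mathscr A^\star p+\beta+\sigma_Q(y-y_Q)=0,\qquad p(T)=\sigma_T\big(y_T-y(T)\big).\tag{6}$$

For $\pi=(\mu,\beta)\in\mathcal Z$ and $z\in\mathcal Z$ we introduce the complementarity defect

$$\begin{aligned}\mathcal C(\pi,z)={}&\mu^+\cdot(u_{\mathsf b}-u)+\mu^-\cdot(u-u_{\mathsf a})\\&+\langle\beta^+,y_{\mathsf b}-y-\varepsilon w\rangle+\langle\beta^-,y+\varepsilon w-y_{\mathsf a}\rangle\in L^1(0,T),\end{aligned}\tag{7}$$

where $s^\pm=\max\{\pm s,0\}$. It is nonnegative for $z\in\mathcal Z_{\mathsf{ad}}^\varepsilon$. By [12, Theorem 2.2] there are multipliers $\bar\pi=(\bar\mu,\bar\beta)\in\mathcal Z$ such that the solution $\bar p$ to (6) for $(\bar y,\bar\beta)$ satisfies

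$$\bar\mu_i=(\mathscr B^\star\bar p)_i-\sigma_i\bar u_i,\qquad\varepsilon\bar\beta=-\sigma_w\bar w,\qquad\mathcal C(\bar\pi,\bar z)=0.\tag{8}$$

## 3 Horizon-independent a-priori estimates

In Sections 3 and 4, the constants $c,C>0$ depend only on $\Omega,\Gamma_{\mathsf c},\lambda,\gamma_{\mathsf c},\gamma_{\mathsf{out}},v_\infty$, the $b_i$, the cost weights and, where it is imposed, the two constants in Assumption 3 below. They never depend on $T$ or $\varepsilon$.

### 3.1 The state variable

The heat exchange through $\Gamma_{\mathsf c}$ makes (2) exponentially stable, however strong the convection is. The proof uses a logarithmic test function, a device going back to Nash [13].

**Lemma 3.1.** *Let Assumption 1 hold. Then $U(t,s)$ preserves positivity and $U(t,s)1\le1$. There are $M\ge1$ and $\omega\in(0,1]$, depending only on $\Omega,\Gamma_{\mathsf c},\lambda,\gamma_{\mathsf c},\gamma_{\mathsf{out}},v_\infty$ and the $b_i$, such that for $t>s$*

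$$\begin{aligned}\|U(t,s)\|_{H\to H},\ \|U(t,s)\|_{L^\infty\to L^\infty}&\le Me^{-\omega(t-s)},\\ \|U(t,s)\|_{H\to L^\infty}&\le M(t-s)^{-3/4}e^{-\omega(t-s)}.\end{aligned}\tag{9}$$

*Moreover, $q=\mathscr R(\mathscr Bu+g)$ with $(u,g)\in\mathcal Z$ satisfies*

$$\|q(t)\|^2\le M\int_0^te^{-\omega(t-s)}\big(|u(s)|^2+\|g(s)\|^2\big)\,\mathrm ds.\tag{10}$$

*Proof.* The order properties follow by testing the homogeneous equation with $q^-$ and $(q-1)^+$ and applying Gronwall's lemma. For $v=0$ they show that $e^{-tA}$ is a symmetric Markov semigroup.

*Smoothing.* For such semigroups the inequality $\|\varphi\|_{L^6}^2\le Ca_0(\varphi,\varphi)$, which holds since $d\le3$, implies $\|e^{-tA}\|_{H\to L^\infty}\le Ct^{-3/4}$; see [4, Theorem 2.4.2]. Let $\|\varphi\|=1$, $q(t)=U(t,s)\varphi$ and $s<t\le s+1$. Then

$$q(t)=e^{-(t-s)A}\varphi-\int_s^te^{-(t-r)A}\big(v\cdot\nabla q\big)(r)\,\mathrm dr.$$

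By the spectral theorem, the $V$-norm of the first term is at most $C(t-s)^{-1/2}$. That of the integral is at most $C\|v\cdot\nabla q\|_{L^2(s,t;H)}$, which is bounded by (3). Thus $\|q(r)\|_V\le C(r-s)^{-1/2}$, and the same formula gives

$$\|q(t)\|_{L^\infty}\le C(t-s)^{-3/4}+C\int_s^t(t-r)^{-3/4}(r-s)^{-1/2}\,\mathrm dr\le C(t-s)^{-3/4}.$$

*Contraction.* Let $q(t)=U(t,s)1$, $\delta\in(0,1/2)$ and $\Psi=\log\frac{1+\delta}{1+\delta-q}\ge0$. We test with $(1+\delta-q)^{-1}$ and use $q/(1+\delta-q)=e^\Psi-1\ge\Psi^2/2$. This yields

$$\frac{\mathrm d}{\mathrm dt}\int_\Omega\Psi\,\mathrm dx+\lambda\|\nabla\Psi\|^2+\frac{\gamma_{\mathsf c}}2\int_{\Gamma_{\mathsf c}}\Psi^2\,\mathrm ds\le v_\infty\int_\Omega|\nabla\Psi|\,\mathrm dx.$$

By the inequalities of Young and Friedrichs, $n=\int_\Omega\Psi\,\mathrm dx$ satisfies $n'\le C-cn^2$. Comparison with $\sqrt{C/c}+1/(c(t-s))$ bounds $n(s+1)$ independently of $\delta$ and $s$.

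On $G=\{q(s+1)>1-\delta\}$ we have $\Psi(s+1)\ge|\log(2\delta)|$, so $|G|\le C/|\log(2\delta)|$. Since $q(s+1)\le1-\delta+\delta\chi_G$, the order properties and the smoothing bound give

$$q(s+2)\le1-\delta+C\delta|G|^{1/2}\le1-\delta/2$$

for a sufficiently small fixed $\delta$. Hence $\|U(s+2,s)\|_{L^\infty\to L^\infty}\le1-\delta/2$ for all $s$. Iteration gives exponential decay in $L^\infty$. Combining it with the smoothing bound and (3), and decreasing the rate, we obtain (9).

*Inhomogeneous equation.* Split $(u,g)$ into its restrictions to the intervals $(t-k-1,t-k)\cap(0,t)$, $k\ge0$, and let $n_k$ be their norms in $\mathcal Z$. By (3) and (9) we have $\|q(t)\|\le C\sum_ke^{-\omega k}n_k$. The Cauchy-Schwarz inequality gives $\|q(t)\|^2\le C\sum_ke^{-\omega k}n_k^2$, which is (10) after enlarging $M$. □

We call a positive Lipschitz function $\rho$ on $[0,T]$ a *$\kappa$-weight* if $|\rho'|\le\kappa\rho$. Then $1/\rho$ is a $\kappa$-weight too, and $\rho(t)\le e^{\kappa|t-s|}\rho(s)$. Let $K=2M/\omega$ and $J_j=[j,j+1]\cap[0,T]$ for integers $0\le j<T$. For $\kappa\le\omega/2$, multiplying (10) by $\rho(t)$ shows that

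$$\begin{aligned}\max\Big\{\int_0^T\rho\|q\|^2\,\mathrm dt,\ \max_{[0,T]}\rho\|q\|^2\Big\}&\le K\int_0^T\rho\big(|u|^2+\|g\|^2\big)\,\mathrm dt,\\ \sum_j\max_{J_j}\rho\|q\|^2&\le C\int_0^T\rho\big(|u|^2+\|g\|^2\big)\,\mathrm dt.\end{aligned}\tag{11}$$

### 3.2 The Lagrange multipliers

The following uniform Slater condition is not needed for the first part of the main theorem.

**Assumption 3** *There are constants $\tau,C_{\mathsf s}>0$ and a control $u^{\mathsf s}\in\mathcal U_{\mathsf{ad}}$ whose state satisfies $y_{\mathsf a}+\tau\le y^{\mathsf s}\le y_{\mathsf b}-\tau$ a.e. in $Q$. The quantities $|u_{\mathsf a}(t)|$, $|u_{\mathsf b}(t)|$, $\sigma_Q\|y^{\mathsf s}(t)-y_Q(t)\|$ and $\sigma_T\|y^{\mathsf s}(T)-y_T\|$ are at most $C_{\mathsf s}$ for almost all $t$.*

Under this assumption, (10) gives

$$\max_{[0,T]}\|y-\bar y\|\le C\quad\text{for the state }y\text{ of every }u\in\mathcal U_{\mathsf{ad}}.\tag{12}$$

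Testing with a Slater point is the usual way to bound the total mass of a multiplier; cf. [15]. A slowly varying weight turns this into a local bound.

**Lemma 3.2.** *Let Assumptions 1–3 hold. Then, for all $j$,*

$$\int_{J_j}\|\bar\beta\|_{L^1(\Omega)}+\|\bar p\|\,\mathrm dt\le C.$$

*Proof.* Let $F=\langle y^{\mathsf s}-\bar y,\bar p\rangle$. Then $F(0)=0$, and $|F(T)|\le C$ by (6) and (12). From (5) we get

$$F'=(u^{\mathsf s}-\bar u)\cdot\mathscr B^\star\bar p+\langle\bar\beta+\sigma_Q(\bar y-y_Q),y^{\mathsf s}-\bar y\rangle.$$

By (8) we have $\bar\mu\cdot(u^{\mathsf s}-\bar u)\le0$, so the first term is at most $C$. The term containing $\sigma_Q$ is bounded by (12). Again by (8),

$$\bar\beta(y^{\mathsf s}-\bar y)=\bar\beta(y^{\mathsf s}-\bar y-\varepsilon\bar w)-\sigma_w\bar w^2\le-\tau|\bar\beta|\quad\text{a.e. in }Q.$$

Thus $\tau\|\bar\beta\|_{L^1}\le C-F'$. We multiply by $\rho=e^{-\kappa|t-j|}$, where $0<\kappa\le\omega/2$, and integrate by parts. With (12) we find

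$$\tau\int_0^T\rho\|\bar\beta\|_{L^1}\,\mathrm dt\le\frac C\kappa+C\kappa\int_0^T\rho\|\bar p\|\,\mathrm dt.$$

Duhamel's formula for (6) and the adjoint form of (9) imply

$$\|\bar p(t)\|\le C+M\int_t^T(s-t)^{-3/4}e^{-\omega(s-t)}\|\bar\beta(s)\|_{L^1}\,\mathrm ds.$$

Consequently,

$$\int_0^T\rho\|\bar p\|\,\mathrm dt\le\frac C\kappa+C\int_0^T\rho\|\bar\beta\|_{L^1}\,\mathrm dt.$$

The constants do not depend on $\kappa$. For a sufficiently small fixed $\kappa$, both weighted integrals are therefore at most $C$. Since $\rho\ge e^{-1}$ on $J_j$, the claim follows. □

## 4 A-posteriori error analysis

Let $z=(u,w)\in\mathcal U_{\mathsf{ad}}\times\mathcal W$ and $\beta\in\mathcal W$ be arbitrary approximations of $\bar z$ and $\bar\beta$. We compute $y$ from (2) and $p$ from (6). With $\mathbb P$ denoting the projection onto an interval, we set

$$\tilde u_i=\mathbb P_{[u_{\mathsf ai},u_{\mathsf bi}]}\Big(\frac{(\mathscr B^\star p)_i}{\sigma_i}\Big),\qquad\mu_i=(\mathscr B^\star p)_i-\sigma_i\tilde u_i,\qquad\tilde w=-\frac\varepsilon{\sigma_w}\beta,\tag{13}$$

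and $\tilde z=(\tilde u,\tilde w)$, $\pi=(\mu,\beta)$. The *error indicator* and its weighted integral are

$$\eta=|z-\tilde z|_\sigma^2+2\,\mathcal C(\pi,z),\qquad\mathsf D(\rho)=\int_0^T\rho\,\eta\,\mathrm dt.$$

The error is measured by

$$\begin{aligned}\mathsf N(\rho)&=\int_0^T\rho\big(|z-\bar z|_\sigma^2+|\tilde z-\bar z|_\sigma^2+2\sigma_Q\|y-\bar y\|^2\big)\,\mathrm dt+2\sigma_T\rho(T)\|y(T)-\bar y(T)\|^2,\\ \mathsf E(\rho)&=\mathsf N(\rho)+2\int_0^T\rho\big(\mathcal C(\pi,\bar z)+\mathcal C(\bar\pi,z)\big)\,\mathrm dt.\end{aligned}$$

For $z\in\mathcal Z_{\mathsf{ad}}^\varepsilon$ and $\rho\ge0$ we have $\eta\ge0$ and

$$\int_0^T\rho\,|z-\bar z|_\sigma^2\,\mathrm dt\le\mathsf N(\rho)\le\mathsf E(\rho).\tag{14}$$

We abbreviate $\delta u=u-\bar u$, and define $\delta w,\delta y,\delta p,\delta\beta,\delta\mu$ in the same way.

**Lemma 4.1.** *Let Assumptions 1 and 2 hold. For every Lipschitz function $\rho$,*

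$$\mathsf E(\rho)=\mathsf D(\rho)-2\int_0^T\rho'\,\langle\delta y,\delta p\rangle\,\mathrm dt.$$

*Proof.* Let $F=\langle\delta y,\delta p\rangle$. Then $F(0)=0$ and $F(T)=-\sigma_T\|\delta y(T)\|^2$. By (5),

$$F'=\delta u\cdot\mathscr B^\star\delta p+\langle\delta\beta,\delta y\rangle+\sigma_Q\|\delta y\|^2.$$

The function (7) equals $-\mu\cdot u-\langle\beta,y+\varepsilon w\rangle$ plus a term depending only on $\pi$. Using (8) and (13) we obtain

$$\begin{aligned}\mathcal C(\pi,\bar z)+\mathcal C(\bar\pi,z)-\mathcal C(\pi,z)&=\delta\mu\cdot\delta u+\langle\delta\beta,\delta y+\varepsilon\,\delta w\rangle\\&=F'-\sigma_Q\|\delta y\|^2-(\tilde z-\bar z,z-\bar z)_\sigma.\end{aligned}$$

Now insert $2(\tilde z-\bar z,z-\bar z)_\sigma=|z-\bar z|_\sigma^2+|\tilde z-\bar z|_\sigma^2-|z-\tilde z|_\sigma^2$, multiply by $2\rho$ and integrate by parts. □

For an interval $I\subset[0,T]$ and $L\ge1$ we define $d_I(t)=\operatorname{dist}(t,I)$ and

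$$I_L=\{t\in[0,T]\mid d_I(t)\le L\},\quad\phi_L=\min\{1,(2-2d_I/L)^+\},\quad P=\max_j\int_{J_j\cap I_L}\|p\|\,\mathrm dt.$$

The number $P$ is computable. The time scale of the localization is

$$\Lambda=K\Big(\frac{\sigma_w\varepsilon^{-2}+\sigma_Q+\sigma_T}{\sigma_u}\Big)^{1/2}\le\frac C{\min\{\varepsilon,1\}}.$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $z\in\mathcal U_{\mathsf{ad}}\times\mathcal W$, $\beta\in\mathcal W$ and $\theta\in(0,1)$.*

1) *If $0\le\kappa\le\min\{\omega/2,\theta/\Lambda\}$, then $|\mathsf E(\rho)-\mathsf D(\rho)|\le\theta\,\mathsf N(\rho)$ for every $\kappa$-weight $\rho$. In particular, for $z\in\mathcal Z_{\mathsf{ad}}^\varepsilon$,*

$$\frac{\mathsf D(\rho)}{1+\theta}\le\mathsf E(\rho)\le\frac{\mathsf D(\rho)}{1-\theta}.\tag{15}$$

2) *Let Assumption 3 hold as well, let $0\le\kappa\le\min\{\omega/2,\theta/(2\Lambda)\}$, and put $\rho=e^{-\kappa d_I}\phi_L^2$. Then*

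$$|\mathsf E(\rho)-\mathsf D(\rho)|\le\theta\,\mathsf N(\rho)+\frac{C(1+P)^2}{\theta}\,\frac{e^{-\kappa L/2}}L,\tag{16}$$

*where $C$ is independent of $T,\varepsilon,I,L,\theta,\kappa,z$ and $\beta$. In particular, for $z\in\mathcal Z_{\mathsf{ad}}^\varepsilon$,*

$$(1-\theta)\int_I|z-\bar z|_\sigma^2\,\mathrm dt\le\int_{I_L}e^{-\kappa d_I}\eta\,\mathrm dt+\frac{C(1+P)^2}{\theta}\,\frac{e^{-\kappa L/2}}L.\tag{17}$$

*Proof.* Both weights have the form $\rho=\varrho\phi^2$ with a $\kappa$-weight $\varrho$. In part 1) we take $\phi=1$. In part 2) we take $\varrho=e^{-\kappa d_I}$ and $\phi=\phi_L$. Define nonnegative numbers by

$$X_0^2=\int_0^T\varrho\big(\phi^2|\delta u|^2+(\phi')^2\|\delta y\|^2\big)\,\mathrm dt,\quad X_1^2=\int_0^T\rho|z-\bar z|_\sigma^2\,\mathrm dt,\quad X_2^2=\mathsf N(\rho)-X_1^2.$$

Let $\xi=\phi\,\delta y$ and $q=\mathscr R(\varrho'\xi)$. By (4) we have $\xi=\mathscr R(\mathscr B(\phi\,\delta u)+\phi'\delta y)$. We apply (11) to $\xi$ with the weight $\varrho$, and then to $q$ with the weight $1/\varrho$. Since $(\varrho')^2/\varrho\le\kappa^2\varrho$, this gives

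$$\max\Big\{\int_0^T\frac{\|q\|^2}\varrho\,\mathrm dt,\ \frac{\|q(T)\|^2}{\varrho(T)}\Big\}\le\kappa^2K^2X_0^2,\qquad\sum_j\max_{J_j}\frac{\|2\varrho\xi-q\|^2}\varrho\le CX_0^2.\tag{18}$$

We have $\rho'\delta y=\phi\varrho'\xi+2\phi'\varrho\xi$ and, by (4), $\phi q=\mathscr R(\phi\varrho'\xi+\phi'q)$. Integrating (5) for the pair $\phi q$, $\delta p$, we find

$$\int_0^T\rho'\langle\delta y,\delta p\rangle\,\mathrm dt=S_2-S_1,$$

where

$$\begin{aligned}S_1&=\int_0^T\phi\,\langle\delta\beta+\sigma_Q\delta y,q\rangle\,\mathrm dt+\sigma_T\phi(T)\langle\delta y(T),q(T)\rangle,\\ S_2&=\int_0^T\phi'\,\langle2\varrho\xi-q,\delta p\rangle\,\mathrm dt.\end{aligned}$$

Recall that $\delta\beta=-\sigma_w(\tilde w-\bar w)/\varepsilon$. The Cauchy-Schwarz inequality and (18) yield

$$|S_1|\le\kappa KX_0\big(\sigma_w\varepsilon^{-2}+\sigma_Q+\sigma_T\big)^{1/2}X_2.$$

Hence, by Lemma 4.1,

$$|\mathsf E(\rho)-\mathsf D(\rho)|\le2\kappa\Lambda\sqrt{\sigma_u}\,X_0X_2+2|S_2|.\tag{19}$$

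In part 1) we have $S_2=0$ and $\sqrt{\sigma_u}X_0\le X_1$. The right-hand side of (19) is then at most $\theta(X_1^2+X_2^2)=\theta\,\mathsf N(\rho)$, and (15) follows from (14).

In part 2) let $r^2=e^{-\kappa L/2}/L$. The derivative $\phi'$ is supported in at most two intervals of length at most $L/2$, which together meet at most $L+4$ of the $J_j$. On these intervals $|\phi'|\le2/L$ and $\varrho\le e^{-\kappa L/2}$. Therefore (12) gives $\sqrt{\sigma_u}X_0\le X_1+Cr$.

By Lemma 3.2 we have $\int_{J_j\cap I_L}\|\delta p\|\,\mathrm dt\le C+P$. The second bound in (18) now implies

$$|S_2|\le\frac2L\,e^{-\kappa L/4}(C+P)\sqrt{L+4}\;CX_0\le C(1+P)\,rX_0.$$

Since $\kappa\Lambda\le\theta/2$, we deduce from (19) that

$$|\mathsf E(\rho)-\mathsf D(\rho)|\le\frac\theta2\,\mathsf N(\rho)+C(1+P)\,r\big(\mathsf N(\rho)^{1/2}+r\big).$$

Young's inequality gives (16). Finally, (17) follows from (14), because $\rho=1$ on $I$, $\rho\le e^{-\kappa d_I}$ on $I_L$, and $\rho=0$ elsewhere. □

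The perturbation in (1) is an element $\zeta\in\mathcal Z$ satisfying

$$\langle\mathscr T_\varepsilon^{-\star}\nabla\hat J(z)+\zeta,\mathfrak z-\mathscr T_\varepsilon z\rangle_{\mathcal Z}\ge0\quad\text{for all }\mathfrak z\in\mathfrak Z_{\mathsf{ad}};\tag{20}$$

see [12, (34)]. For a suitable $\beta$, the corresponding residual dominates $\eta$ at almost every time.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold, let $z\in\mathcal Z_{\mathsf{ad}}^\varepsilon$, and let $\zeta$ satisfy (20). Define $(\mu^\circ,\beta)=-\mathscr T_\varepsilon^{-\star}\nabla\hat J(z)-\zeta$. Then $\eta\le\sigma^{-1}|\mathscr T_\varepsilon^\star\zeta|^2$ a.e. in $(0,T)$. For every $\kappa$-weight $\rho$ with $\kappa\le\omega/2$ and $\kappa\Lambda<1$,*

$$\int_0^T\rho\,|z-\bar z|^2\,\mathrm dt\le\frac1{(1-\kappa\Lambda)\sigma^2}\int_0^T\rho\,|\mathscr T_\varepsilon^\star\zeta|^2\,\mathrm dt.$$

*The case $\rho=1$, $\kappa=0$ is (1).*

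*Proof.* Minimizing the left-hand side of (20) over the box gives $\mathcal C((\mu^\circ,\beta),z)=0$. Hence $\mu^\circ\cdot(u-\tilde u)\ge0$, and the terms containing $\beta$ in $\mathcal C(\pi,z)$ vanish. By (13), what remains is $\mathcal C(\pi,z)=\mu\cdot(\tilde u-u)$.

Put $R=-\mathscr T_\varepsilon^\star\zeta=\nabla\hat J(z)+\mathscr T_\varepsilon^\star(\mu^\circ,\beta)$. By (5), (6) and (13), its components are

$$\sigma_iu_i-(\mathscr B^\star p)_i+\mu_i^\circ=\sigma_i(u_i-\tilde u_i)-\mu_i+\mu_i^\circ,\qquad\sigma_ww+\varepsilon\beta=\sigma_w(w-\tilde w).$$

Thus $(R,z-\tilde z)\ge|z-\tilde z|_\sigma^2+\mathcal C(\pi,z)$, and

$$\eta\le2(R,z-\tilde z)-|z-\tilde z|_\sigma^2\le\sigma^{-1}|R|^2.$$

Now use (14) together with (15) for $\theta=\kappa\Lambda$, or with Lemma 4.1 if $\kappa=0$. □

Next we let $\varepsilon\to0$. Under Assumption 3, the unregularized problem

$$\min\hat J(u,0)\quad\text{s.t.}\quad u\in\mathcal U_{\mathsf{ad}},\quad y_{\mathsf a}\le y\le y_{\mathsf b}$$

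has a unique solution $\bar u^0$. The approximation in the following result may violate the state constraints. As in the elliptic analysis of [15], the violation enters through its maximum norm.

**Corollary 4.2.** *Let Assumptions 1–3 hold, and let $u\in\mathcal U_{\mathsf{ad}}$, $\beta\in\mathcal W$ and $\theta\in(0,1)$. Put*

$$\eta_0=\sum_{i=1}^m\sigma_i(u_i-\tilde u_i)^2+2\,\mathcal C(\pi,(u,0)),\qquad\Theta=\sum_j\big\|\operatorname{dist}(y,[y_{\mathsf a},y_{\mathsf b}])\big\|_{L^\infty((J_j\cap I_L)\times\Omega)}.$$

*Then*

$$(1-\theta)\sum_{i=1}^m\sigma_i\|u_i-\bar u_i^0\|_{L^2(I)}^2\le\int_{I_L}\phi_L^2\,\eta_0\,\mathrm dt+C\Theta+\frac{C(1+P)^2}{\theta L}.$$

*Proof.* Take $z=(u,0)$, $\kappa=0$ and $\rho=\phi_L^2$. Then $\eta=\eta_0+\varepsilon^2\|\beta\|^2/\sigma_w$, and $\eta_0$, $\Theta$, $P$ do not depend on $\varepsilon$. From (7) we get

$$\mathcal C(\bar\pi,z)\ge-\big\langle|\bar\beta|,\operatorname{dist}(y,[y_{\mathsf a},y_{\mathsf b}])\big\rangle.$$

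Lemma 3.2 therefore gives $\mathsf N(\rho)\le\mathsf E(\rho)+C\Theta$. By (16), the claim holds for the solution $(\bar u^\varepsilon,\bar w^\varepsilon)$ of $(\mathbf P^\varepsilon)$, with $\bar u^\varepsilon$ in place of $\bar u^0$ and $\eta$ in place of $\eta_0$.

Since $\hat J(\bar u^\varepsilon,\bar w^\varepsilon)\le\hat J(\bar u^0,0)$, these solutions are bounded and $\varepsilon\bar w^\varepsilon\to0$. Every weak accumulation point of $\bar u^\varepsilon$ as $\varepsilon\to0$ is thus feasible and optimal for the unregularized problem. Hence $\bar u^\varepsilon\rightharpoonup\bar u^0$, and weak lower semicontinuity finishes the proof. □

*Remark 4.1.* 1) Evaluating $\eta$ takes one state solve and one dual solve. For a POD solution $(\bar u^\ell,\bar w^\ell)$ one may choose $u=\bar u^\ell$, $w=\varepsilon^{-1}(\mathbb P_{[y_{\mathsf a},y_{\mathsf b}]}y-y)$ and $\beta=-\sigma_w\bar w^\ell/\varepsilon$. Then $z$ is admissible.

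2) In the economic case $\sigma_Q=\sigma_T=0$ one may set $\beta=0$ to the right of $I_L$. Then (17) requires no computation beyond $\max I_L$, whatever the length of the horizon.

3) Part 1) of Theorem 4.1 uses only (10) from Lemma 3.1. If $\langle\mathscr A(t)\varphi,\varphi\rangle\ge\alpha_1\|\varphi\|_V^2$ with $\alpha_1\in(0,1]$, then testing with $q$ gives (10) with the explicit values $\omega=\alpha_1$ and $M=(1+\|\mathscr B\|^2)/\alpha_1$. ◊

## 5 Sharpness of the estimates

Theorem 4.1 admits rates $\kappa$ of order $\varepsilon$. We show that slightly larger rates fail, even for a fixed state equation without convection and under Assumption 3. In this section the constants may depend on the exponent $\alpha$, but not on $\varepsilon$, $T$ or $L$.

**Theorem 5.1.** *Let $\alpha\in(0,1/2]$, $d=m=2$, $v=0$, $\sigma_Q=\sigma_T=0$ and $\sigma_1=\sigma_2=\sigma_w=1$. There are a state equation satisfying Assumption 1 and a time $t_0>0$ with the following property. For every sufficiently small $\varepsilon$ there is a number $\nu$ with*

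$$c\,\varepsilon|\log\varepsilon|^\alpha\le\nu\le C\varepsilon|\log\varepsilon|^\alpha,$$

*and for every $T>t_0$ there are bounds satisfying Assumption 3 with $\tau=1/2$ and $C_{\mathsf s}=3$, as well as $z\in\mathcal Z_{\mathsf{ad}}^\varepsilon$ and $\beta\in\mathcal W$ with $\max_{[0,T]}\|p\|\le C$, such that:*

1) *For $\rho=e^{-2\nu t}$ and fixed $\varepsilon$,*

$$\mathsf D(\rho)\Big/\int_0^T\rho\,|u-\bar u|^2\,\mathrm dt\to0\quad\text{as }T\to\infty.$$

2) *For $L\ge1/\nu$, $I=[0,t_0+1/\nu]$ and $T=t_0+1/\nu+2L$,*

$$\int_I|u-\bar u|^2\,\mathrm dt\ge c\,\frac{e^{-4\nu L}}L\qquad\text{and}\qquad\int_{I_L}\eta\,\mathrm dt\le C\nu\int_I|u-\bar u|^2\,\mathrm dt.$$

*Proof.* We construct a control whose stationary effect nearly vanishes in a corner of $\Omega$, while the effect of its time derivative does not. A state constraint in this corner then produces a slow mode of the optimality system.

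*Step 1: The state equation.* Identify $\mathbb R^2$ with $\mathbb C$ and let

$$\Omega=\{x\mid0<|x|<1,\ |\arg x|<\pi\alpha/4\}.$$

This sector is convex and has diameter one. Fix a disc in $\Omega$ with center $x_0$ and radius $r_0$, so that $(x-x_0)\cdot n\ge r_0$ a.e. on $\Gamma$. We choose $\Gamma_{\mathsf c}=\Gamma$, $\lambda=1$, $\gamma_{\mathsf c}=r_0$, $f=0$ and $y_\circ=1$. Then $U(t,s)=e^{-(t-s)A}$, and $A^{-1}:H\to L^\infty$ is bounded by (9).

The function $g=(2-|x-x_0|^2)/4$ satisfies $1/4\le g\le1/2$, $-\Delta g=1$ and $\partial_ng+\gamma_{\mathsf c}g\le0$. The weak maximum principle gives $A^{-1}1\ge1/4$. For $s_0>0$ let

$$\psi(x)=\operatorname{Re}\exp\big(-s_0x^{-1/\alpha}\big),\qquad\text{so that}\qquad|\psi(x)|\le\exp\big(-s_0|x|^{-1/\alpha}/\sqrt2\big)\le1.$$

This function is harmonic and smooth up to the boundary. It tends to $1$ in $H$ as $s_0\to0$, so we can fix $s_0$ with $A^{-1}\psi\ge1/5$.

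We take $b_1=\psi+\gamma_{\mathsf c}^{-1}\partial_n\psi$ and $b_2=1$. Green's formula gives $\langle\mathscr Bu,\varphi\rangle=a_0(u_1\psi+u_2,\varphi)$. In particular,

$$\mathscr B^\star\varphi=\big(\langle\psi,A\varphi\rangle,\langle1,A\varphi\rangle\big),\qquad|(\mathscr B^\star\varphi)_i|\le\|A\varphi\|_{L^1}\quad\text{for }\varphi\in D(A).\tag{21}$$

*Step 2: The slow mode.* By (9), the function $\psi_\nu=(A+\nu)^{-1}\psi$ depends continuously in $L^\infty$ on $\nu\in(-\omega,\omega)$. Hence $1/6\le\psi_\nu\le C_1$ for small $|\nu|$, with some $C_1\ge1$. Put

$$G_\nu=A(A+\nu)^{-1}\psi=\psi-\nu\psi_\nu.$$

Then $a_0(G_\nu,\varphi)+\nu\langle G_\nu,\varphi\rangle=a_0(\psi,\varphi)$ for all $\varphi\in V$. Thus $q=e^{\nu t}G_\nu$ solves $q_t+\mathscr Aq=\mathscr B(e^{\nu t},0)$.

Let $\chi$ be the characteristic function of

$$\Omega_\varepsilon=\big\{x\in\Omega\mid\exp\big(-s_0|x|^{-1/\alpha}/\sqrt2\big)<\varepsilon\big\}.$$

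For small $\varepsilon$ we have $|\Omega_\varepsilon|=c|\log\varepsilon|^{-2\alpha}$. So $\nu_*=\varepsilon|\Omega_\varepsilon|^{-1/2}$ is a constant multiple of $\varepsilon|\log\varepsilon|^\alpha$, and $|\psi|\le\varepsilon=o(\nu_*)$ on $\Omega_\varepsilon$. Uniformly for $\nu\in[\nu_*/(2C_1),7\nu_*]$ it follows that

$$G_{\pm\nu}=\nu\big(\mp\psi_{\pm\nu}+o(1)\big),\qquad\text{and hence}\qquad G_\nu<0<G_{-\nu}\quad\text{on }\Omega_\varepsilon.\tag{22}$$

The continuous function $\nu\mapsto-\varepsilon^{-2}\langle\chi G_\nu,G_{-\nu}\rangle$ is therefore at most $1/4+o(1)$ at the left endpoint, and at least $49/36+o(1)$ at the right one. For small $\varepsilon$ we can fix $\nu$ in this interval such that

$$\langle\chi G_\nu,G_{-\nu}\rangle=-\varepsilon^2.\tag{23}$$

We may also assume $4\nu\le\omega$.

*Step 3: The constraints.* Choose $t_0$ with $e^{-tA}1\le1/2$ for $t\ge t_0$. The control constraints are

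$$u_1=0\ \text{ on }(0,t_0),\qquad|u_1|\le1\ \text{ on }(t_0,T),\qquad1\le u_2\le2\ \text{ on }(0,T).$$

Let $y_{\mathsf b}=3$. Let $y_{\mathsf a}=1$ on $(t_0,T)\times\Omega_\varepsilon$ and $y_{\mathsf a}=0$ elsewhere. The control $u^{\mathsf s}=(0,2)$ has the state $2-e^{-tA}1$, so Assumption 3 holds with the stated constants. The pair $\bar u=(0,1)$, $\bar w=0$ has the state $\bar y=1$. It is admissible and minimizes every term of the cost, so it is optimal.

*Step 4: The approximation.* Let $k_T=c_0\nu e^{-\nu(T-t_0)}$, where $c_0\in(0,1]$ is fixed below. For $t<t_0$ put $z=\bar z$ and $\beta=0$. For $s=t-t_0\ge0$ put

$$u(t)=(k_T\sinh\nu s,\,1),\qquad Y(t)=\frac{k_T}2\big(e^{\nu s}G_\nu-e^{-\nu s}G_{-\nu}\big).$$

By Step 2, the state for $t\ge t_0$ is $y(t)=1+Y(t)-e^{-sA}Y(t_0)$. For these $t$ we define

$$w=\varepsilon^{-1}\chi(1-y),\qquad\beta=\varepsilon^{-2}\chi Y.$$

Since $|u_1|+|y-1|\le C\nu$, the pair $z=(u,w)$ is admissible for small $\varepsilon$. By (22) we have $\beta\le0$, and $y+\varepsilon w=y_{\mathsf a}$ wherever $\beta\ne0$. So the terms containing $\beta$ in $\mathcal C(\pi,z)$ vanish. From $Y(t_0)=-k_T\nu(\psi_\nu+\psi_{-\nu})/2$ and (9) we obtain

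$$\|w-\tilde w\|=\varepsilon^{-1}\|\chi e^{-sA}Y(t_0)\|\le Ck_T\frac\nu{\nu_*}e^{-\omega s}\le Ck_Te^{-\omega t}.$$

*Step 5: The dual variable.* For $t\ge t_0$ the function

$$\Pi(t)=-\frac{k_T}{2\varepsilon^2}\Big(e^{\nu s}(A-\nu)^{-1}(\chi G_\nu)-e^{-\nu s}(A+\nu)^{-1}(\chi G_{-\nu})\Big)$$

solves $-\Pi_t+A\Pi+\beta=0$. By (21), (23) and the symmetry of $A$, we have $(\mathscr B^\star\Pi)_1=k_T\sinh\nu s=u_1$. The solution to (6) is

$$p(t)=\Pi(t)-e^{-(T-t)A}\Pi(T)\quad(t\ge t_0),\qquad p(t)=e^{-(t_0-t)A}p(t_0)\quad(t<t_0).$$

By symmetry and (9), $\|e^{-tA}\|_{L^1\to L^1}\le Me^{-\omega t}$. Hence the operators $A(A\pm\nu)^{-1}$ are uniformly bounded on $L^1$, and (22) gives

$$\|A\Pi(t)\|_{L^1}\le Ck_Te^{\nu s}\varepsilon^{-2}\nu|\Omega_\varepsilon|\le Cc_0\frac{\nu^2}{\nu_*^2}\le Cc_0.$$

We fix $c_0$, independently of $\varepsilon$ and $T$, so that $\|Ap(t)\|_{L^1}\le1$ on $[0,T]$. Since $A^{-1}:L^1\to H$ is bounded, $\|p(t)\|\le C$.

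By (21) we have $|(\mathscr B^\star p)_i|\le1$. Therefore $\tilde u_2=u_2$ everywhere, and $\tilde u_1=u_1$ on $(0,t_0)$. On $(t_0,T)$ we have $\mu_1=0$ and

$$|u_1-\tilde u_1|=\big|\big(\mathscr B^\star e^{-(T-t)A}\Pi(T)\big)_1\big|\le Ce^{-\omega(T-t)}.$$

It follows that $\mathcal C(\pi,z)=\mu\cdot(\tilde u-u)=0$. Together with Step 4, this gives

$$\eta(t)\le C\big(k_T^2e^{-2\omega t}+e^{-2\omega(T-t)}\big).\tag{24}$$

*Step 6: Conclusion.* For $\rho=e^{-2\nu t}$, estimate (24) yields

$$\mathsf D(\rho)\le C\big(k_T^2+e^{-2\nu T}\big)\le Ck_T^2\nu^{-2}.$$

On the other hand, $\int_0^T\rho u_1^2\,\mathrm dt$ is asymptotic to $k_T^2e^{-2\nu t_0}T/4$ as $T\to\infty$. This proves 1).

In the situation of 2) we have $k_T^2=c_0^2\nu^2e^{-2-4\nu L}$. Since $\nu\ge1/L$,

$$\int_I|u-\bar u|^2\,\mathrm dt=\frac{k_T^2}\nu\int_0^1\sinh^2s\,\mathrm ds\ge c\,\frac{e^{-4\nu L}}L.$$

Moreover, $I_L=[0,T-L]$ and $e^{-2\omega L}\le e^{-\omega/\nu}e^{-4\nu L}\le Ck_T^2$. So (24) gives $\int_{I_L}\eta\,\mathrm dt\le Ck_T^2$, which proves 2). □

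*Remark 5.1.* 1) By part 1), the upper bound in (15) fails for $\kappa=2\nu$ with every constant independent of $T$, even one that depends on $\varepsilon$.

2) Suppose that the integral of $\eta$ in (17) is multiplied by an arbitrary fixed constant. Part 2) with $L=1/\nu$ and $\varepsilon\to0$ shows that the remainder still cannot be $o(1/L)$ uniformly in $\varepsilon$ and $I$. Letting $L\to\infty$ for small fixed $\varepsilon$ shows that its exponential rate cannot exceed $4\nu$. ◊

## 6 Conclusions

The global upper bound of [12] has been strengthened to a two-sided estimate for a primal-dual error which is local in time and uniform in the horizon. Its time scale $1/\varepsilon$ is optimal up to an arbitrarily small power of $|\log\varepsilon|$. Under Assumption 3, localization persists as $\varepsilon\to0$ with a remainder of order $1/L$. The piece of the control used in a predictive control step can thus be certified from the indicator near that piece.

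The gain from localization concerns long horizons, and without coercivity the constants of Lemma 3.1 may be pessimistic. The lower bound refers to $\mathsf E$, not to the control error alone. The intervals in Theorem 5.1 grow as $\varepsilon\to0$, so it remains open whether $1/L$ can be improved for intervals of fixed length.
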